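# The Extended PRP Parameter and the Quadratic Map: Convergence Thresholds for a Derivative-Free CG Algorithm for Symmetric Nonlinear Equations

Claude

*Autonomous unpublished manuscript*

**Abstract:** The extended Polak–Ribière–Polyak (PRP) conjugate gradient (CG) method has a parameter η that is usually chosen adaptively. This article determines which constant values work with the Li–Fukushima approximate gradient and line search. For short steps, the CG parameter follows the map $z\mapsto z^2+\eta$. We prove that the method converges on all uniformly nonsingular symmetric systems with sufficiently small smoothness constants if and only if $-2<\eta<1/4$. This is the real slice of the Mandelbrot set without its endpoints. For $\eta>0$ and exact $L$-Lipschitz gradients, convergence holds for all nonsingular problems and all line search parameters if and only if $\eta+L\le 1/4$. We also determine, up to endpoints, the intervals to which an adaptive η can be safely truncated on problems with small constants. Finally, we show that the second optimal choice of Sabi'u et al. can fail on an analytic system in two unknowns.

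**Keywords:** extended PRP method; approximate gradient; symmetric systems; quadratic map

**MSC:** 90C30; 65H10; 37E05

## 1. Introduction

We study the system

$$G(x)=0,\qquad x\in\mathbb R^n, \tag{1}$$

whose Jacobian $J$ is symmetric. The merit function $g=\frac12\|G\|^2$ then has gradient $JG$. Li and Fukushima [1] approximated this gradient by a difference quotient $p_k$, and they used a line search that terminates even along uphill directions. A CG method built on these tools has the form

$$x_{k+1}=x_k+t_kh_k,\qquad h_0=-p_0,\qquad h_{k+1}=-p_{k+1}+\beta_kh_k. \tag{2}$$

Following Dai and Liao [2], Babaie-Kafaki and Ghanbari [3] extended the PRP parameter to

$$\beta_k=\frac{p_{k+1}^Ty_k-\eta_k\,p_{k+1}^Th_k}{\|p_k\|^2},\qquad y_k=p_{k+1}-p_k. \tag{3}$$

Sabi'u, Muangchoo, Shah, Abubakar and Jolaoso [4] applied (3) to (1) with two adaptive choices,

$$\eta_k^{1*}=\frac{h_k^Ty_k}{\|h_k\|^2},\qquad \eta_k^{2*}=\min\{1,\eta_k^P\}. \tag{4}$$

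Here $\eta_k^P$ is the value that turns (3) into Perry's parameter $(y_k-s_k)^Tp_{k+1}/y_k^Th_k$, where $s_k=t_kh_k$ [5].

For $\eta_k=0$, Zhou [6] proved global convergence under a line search of this type, and Zhou and Shen [7] treated symmetric equations. Dai [8] proved convergence of the same method with constant stepsizes up to $1/(4L)$. These results rest on the restart property of PRP: a short step makes $\beta_k$ small. The proof in [4] uses this property too, and its estimate of $\beta_k$ is carried out for $\eta_k^{1*}$ only.

A constant $\eta\ne0$ destroys the restart property. The preference for adaptive choices reported in [3,4] concerns performance, and it leaves open a more basic question that we have not found in the literature: *for which constants η does the method converge at all?*

We call η *safe* if the method converges on all uniformly nonsingular systems with small enough smoothness constants (Definition 1). Scaling $G$ down makes these constants small, so this is the analogue of convergence for small stepsizes. Our results are as follows.

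- For every choice of line search parameters, the safe constants are exactly $-2<\eta<1/4$.
- For $\eta>0$ and exact $L$-Lipschitz gradients, convergence for all nonsingular problems and all line search parameters is equivalent to $\eta+L\le1/4$. Thus Dai's constant becomes sharp as $\eta\downarrow0$, although no restriction on $L$ is needed at $\eta=0$ [6].
- The convergence theorem of [4] does not hold for $\eta_k^{2*}$.
- With unit steps, exact gradients and small $L$, intervals of convergence and divergence alternate infinitely often as $\eta\downarrow-2$.

Section 2 states the algorithm and derives the quadratic map. Section 3 proves convergence. Section 4 analyzes the test problems that establish sharpness, and Section 5 concludes.

## 2. The Extended PRP Method and the Quadratic Map

Write $G_k=G(x_k)$ and $g_k=g(x_k)$. As in [1], the approximate gradient uses the previous stepsize:

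$$p_k=\frac{G(x_k+t_{k-1}G_k)-G_k}{t_{k-1}}. \tag{5}$$

The stepsize $t_k$ is the first $t$ in $1,a,a^2,\dots$ such that

$$g(x_k+th_k)\le(1+\phi_k)g_k-2\zeta_1t^2g_k-\zeta_2t^2\|h_k\|^2. \tag{6}$$

The *line search parameters* are $a\in(0,1)$, $\zeta_1,\zeta_2>0$, and numbers $\phi_k>0$ with $\phi=\sum_k\phi_k<\infty$. The points tested in (6), including the accepted one, are called *trial points*. There are finitely many in each iteration when $g_k>0$.

**Algorithm 1: Extended PRP algorithm**

- **step 0** Choose $x_0$ and $t_{-1}\in(0,1]$. Put $h_0=-p_0$ and $k=0$.
- **step 1** Stop if $g_k=0$.
- **step 2** Find $t_k$ from (6) and put $x_{k+1}=x_k+t_kh_k$.
- **step 3** Select $\eta_k$, and compute $p_{k+1}$ and $h_{k+1}$ from (5), (3) and (2).
- **step 4** Increase $k$ by one and return to step 1.

Termination at step 1 counts as convergence.

### 2.1. The Search Direction Matrix

As in [4], we write $h_{k+1}=-Q_kp_{k+1}$, where

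$$Q_k=I+\eta_k\frac{h_kh_k^T}{\|p_k\|^2}-\frac{h_ky_k^T}{\|p_k\|^2}.$$

Define

$$r_k=\frac{\|h_k\|}{\|p_k\|},\qquad \alpha_k=-\frac{p_k^Th_k}{\|p_k\|^2},\qquad \nu_k=\frac{\|y_k\|}{\|p_k\|}.$$

Then $r_0=\alpha_0=1$ and $|\alpha_k|\le r_k$.

**Lemma 1.** *If $p_k$ and $p_{k+1}$ are nonzero, then*

$$r_{k+1}\le\max\{1,|1+\eta_kr_k^2|\}+r_k\nu_k, \tag{7}$$

$$|\alpha_{k+1}-1-\eta_k\alpha_k^2|\le(4|\eta_k|r_k^2+r_k)\nu_k. \tag{8}$$

*If $p_k,p_{k+1},h_k$ are multiples of one unit vector and are identified with scalars, then*

$$\alpha_{k+1}=1+\eta_k\alpha_k^2+\alpha_k\Big(\frac{p_{k+1}}{p_k}-1\Big). \tag{9}$$

**Proof.** The first two terms of $Q_k$ form a symmetric matrix whose eigenvalues lie in $\{1,1+\eta_kr_k^2\}$. The third term has norm $r_k\nu_k$. This proves (7).

Put $e=p_k/\|p_k\|$ and $e'=p_{k+1}/\|p_{k+1}\|$, so that $\|e'-e\|\le2\nu_k$. The number $c=-h_k^Te'/\|p_k\|$ satisfies $|c|\le r_k$ and $|c-\alpha_k|\le2r_k\nu_k$. Moreover,

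$$\alpha_{k+1}=e'^TQ_ke'=1+\eta_kc^2+c\,\frac{y_k^Te'}{\|p_k\|}.$$

This identity gives (8), and in the collinear case it reduces to (9). □

Suppose that η is constant and neglect $y_k$, as is appropriate for short steps. Then $\beta_k=\eta\alpha_k$, and

$$\beta_{k+1}=\beta_k^2+\eta,\qquad\beta_0=\eta. \tag{10}$$

This is the orbit that defines the Mandelbrot set. For real η it is bounded exactly when $-2\le\eta\le1/4$ [9]. For $\eta=1$ it reads $1,2,5,26,677,\dots$. Equation (10) serves as motivation, while the proofs use Lemma 1.

### 2.2. The Exact Version

Let $F:\mathbb R^m\to\mathbb R^m$ be continuously differentiable. The *exact version* of Algorithm 1 takes $g=\frac12\|F\|^2$ and $p_k=\nabla g(x_k)$.

For smooth $F$, this is a special case of Algorithm 1. Indeed, consider the symmetric system

$$G(w,x)=\nabla\big(w^TF(x)\big)=\big(F(x),\,F'(x)^Tw\big). \tag{11}$$

Its Jacobian is nonsingular wherever $F'$ is. At a point $(0,x)$, the quotient (5) equals $(0,F'(x)^TF(x))$ for every difference parameter. Hence a run started in the subspace $w=0$ stays there and coincides with the exact version.

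## 3. Global Convergence

By (6), all iterates lie in the level set

$$\Psi=\{x: g(x)\le e^{\phi}g(x_0)\}.$$

**Assumption 1.**

(i) *Ψ is bounded, and $\|J(x)z\|\ge\mu\|z\|$ for all $x\in\Psi$ and all $z$, where $\mu>0$.*

(ii) *$\nabla g$ is $L$-Lipschitz on the convex hull of Ψ.*

(iii) *$J$ is $M$-Lipschitz on the set of points within distance $C_1=\max_\Psi\|G\|$ of Ψ.*

Put $\delta=MC_1/\mu$. Replacing $G$ by $\sigma G$, with $0<\sigma\le1$, replaces $(L,\delta)$ by $(\sigma^2L,\sigma\delta)$.

**Definition 1.** *Fix the line search parameters. A compact interval $\mathcal I$ is safe if there is $\vartheta>0$ with the following property: Algorithm 1 converges to a root whenever Assumption 1 holds with $L,\delta\le\vartheta$ and all $\eta_k\in\mathcal I$. A constant η is safe if $\{\eta\}$ is safe.*

**Lemma 2.** *Under Assumption 1 with $\delta\le1$,*

$$\|\nabla g\|^2\ge2\mu^2g\ \text{ on }\Psi,\qquad \|p_k-\nabla g(x_k)\|\le\delta\|p_k\|. \tag{12}$$

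**Proof.** The first inequality follows from $\nabla g=JG$. Taylor's formula gives

$$\|p_k-\nabla g(x_k)\|\le\tfrac12M\|G_k\|^2\le\tfrac12\delta\|\nabla g(x_k)\|.$$

In particular $\|\nabla g(x_k)\|\le2\|p_k\|$, and the second inequality follows. □

The next theorem uses only Assumption 1(ii) and (12), so it also covers the exact version, with $\delta=0$. Its induction on $r_k$ extends the idea used for PRP in [8].

**Theorem 1.** *Suppose that Assumption 1(ii) and (12) hold, with $L>0$. Let all $\eta_k$ lie in a compact interval $\mathcal I$, and let $R>1$ satisfy*

$$\max\{1,|1+\eta R^2|\}+LR^2\le R\qquad\text{for all }\eta\in\mathcal I. \tag{13}$$

*If $\delta=0$, then $r_k\le R$ for all $k$, and $x_k$ converges R-linearly to a root. If (13) is strict, the same holds whenever δ is at most some $\delta_0(\mathcal I,R,L)>0$.*

**Proof.** By (12),

$$\|y_k\|\le L\|s_k\|+\delta\|p_k\|+\delta\|p_{k+1}\|\le L\|s_k\|+2\delta\|p_k\|+\delta\|y_k\|.$$

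Therefore

$$\nu_k\le\frac{L\|s_k\|/\|p_k\|+2\delta}{1-\delta}. \tag{14}$$

Suppose that $r_k\le R$. Then $\|s_k\|\le R\|p_k\|$ and $|1+\eta_kr_k^2|\le\max\{1,|1+\eta_kR^2|\}$. Hence (7), (13) and (14) give $r_{k+1}\le R$, provided that $\delta=0$, or that (13) is strict and δ is small. By induction, $|\alpha_k|\le r_k\le R$ for all $k$.

Directions may still point uphill, so we next show that steps of definite length occur regularly. Put $\bar\eta=\min\{0,\min\mathcal I\}$. The concave function $\Delta(\alpha)=1+\bar\eta\alpha^2-\alpha$ is positive at $0$, and by (13) it is positive at $-R$. Choose $\alpha_*,\gamma>0$ such that $\Delta\ge2\gamma$ on $[-R,\alpha_*]$. Let $K=4R^2\max_{\mathcal I}|\eta|+R$, and require

$$\delta_0\le\min\Big\{\frac12,\ \frac{\alpha_*}{2R},\ \frac{\gamma}{8K}\Big\}.$$

CASE I: $\alpha_k\ge\alpha_*$. Then $D_k=-\nabla g(x_k)^Th_k\ge\alpha_*\|p_k\|^2/2$. The bound

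$$g(x_k+th_k)\le g_k-tD_k+\tfrac12Lt^2\|h_k\|^2$$

holds as long as the ray stays in Ψ. It therefore holds for $0\le t\le2D_k/(L\|h_k\|^2)$. By (12), $2g_k\le4\|p_k\|^2/\mu^2$. Thus (6) holds for all

$$t\le t_*=\frac{\alpha_*}{(L+2\zeta_2)R^2+8\zeta_1/\mu^2}.$$

Consequently $\|s_k\|\ge\varepsilon\|p_k\|$, where $\varepsilon=\min\{\alpha_*,\ \alpha_*at_*,\ \gamma/(4KL)\}$.

CASE II: $\alpha_k<\alpha_*$. If $\|s_k\|<\varepsilon\|p_k\|$, then (14) gives $K\nu_k\le\gamma$. By (8),

$$\alpha_{k+1}\ge\alpha_k+\Delta(\alpha_k)-\gamma\ge\alpha_k+\gamma.$$

Since $|\alpha_k|\le R$, any $N=\lfloor2R/\gamma\rfloor+1$ consecutive iterations include one with $\|s_k\|\ge\varepsilon\|p_k\|$. At such an iteration, (6) and (12) yield

$$g_{k+1}\le\big(1+\phi_k-\tfrac12\zeta_2\varepsilon^2\mu^2\big)g_k.$$

It follows that $g_k\le e^\phi(1-\omega)^{\lfloor k/N\rfloor}g_0$ for some $\omega\in(0,1)$. Finally, $\zeta_2\|s_k\|^2\le e^\phi g_k$, so the iterates converge R-linearly to a root. □

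**Corollary 1.** *For $1<R\le2$, every compact subinterval of*

$$\mathcal I_R=\Big(-\frac{R+1}{R^2},\ \frac{R-1}{R^2}\Big)$$

*is safe. In particular, every constant in $(-2,1/4)$ is safe.*

**Proof.** We have $|1+\eta R^2|<R$ on $\mathcal I_R$, so (13) is strict on a compact subinterval when $L$ is small. The union of the intervals $\mathcal I_R$ is $(-2,1/4)$. □

## 4. Test Problems on Which Convergence Fails

The problems in this section are analyzed exactly, and no statement relies on computation. Throughout, $0<\sigma\le1$.

### 4.1. The Lower Threshold

**Problem 1.** $G(x)=\sigma x$ on $\mathbb R$, with $x_0=1$. Here $L=\sigma^2$ and $\delta=0$.

**Theorem 2.** *For any line search parameters:*

(a) *No constant $\eta\le-2$ is safe.*

(b) *Let $\eta_+=(R-1)/R^2$ with $1<R<2$. An interval $[\eta_-,\eta_+]$ is safe if $\eta_->-(R+1)/R^2$, and it is not safe if $\eta_-<-(R+1)/R^2$.*

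**Proof.** The positive statement in (b) is Corollary 1 with a slightly larger $R$. For the negative statements we use Problem 1, writing $\eta_-=\eta$ in (a). By (9),

$$\alpha_{k+1}=1+(\eta_k-t_k\sigma^2)\alpha_k^2,\qquad x_{k+1}=(1-t_k\sigma^2\alpha_k)x_k.$$

Let $R'>0$ solve $1+\eta_-R'^2=-R'$. If $|\alpha_k|\ge R'$ and $\eta_k=\eta_-$, then $\alpha_{k+1}\le-R'$. Suppose that $\alpha_m\ge R'$ and $x_{m+1}\ne0$. Using $\eta_-$ from index $m$ onward then makes $|x_k|$ increase for all $k>m$.

In (a) we have $R'\le1$, so $m=0$ works for every $\sigma<1$. In (b) we have $R'<R$, and the orbit of $1$ under $\alpha\mapsto1+\eta_+\alpha^2$ increases to $R$. A fixed number $m$ of iterations with $\eta_+$ therefore gives $\alpha_m>R'$ and $x_{m+1}\neq0$ for all small σ. □

### 4.2. The Upper Threshold

For $\eta>0$, failure has a different cause. Once $\|h_k\|$ is very large, the direction hardly turns, and the method keeps searching near one line. An almost exact line search could end this behavior, so the construction must prevent that accident.

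**Problem 2.** Choose a smooth function $u$ with $u'>0$ and $u(\xi)=\xi$ for $\xi\le1/2$. Require that $\psi=uu'$ equal $1$ on $[2,4]$, be nonincreasing on $[4,5]$, and equal $1/8$ on $[5,\infty)$. Choose a smooth $v$ supported in the unit disc, with $v(0)\ne0$ and $|\partial_2v|\le1/2$. For $x=(\xi_1,\xi_2)$, put

$$F_0(x)=\big(u(\xi_1),\ \xi_2-v(x)\big),\qquad V_0=\tfrac12\|F_0\|^2.$$

The map $F_0$ is proper, meaning that $\|F_0(x)\|\to\infty$ as $\|x\|\to\infty$. Its Jacobian is nonsingular, and $V_0$ has bounded Hessian. Its only zero $x^*$ lies at a distance $d^*>0$ from the axis $\xi_2=0$. On that axis, $\nabla V_0=(\psi(\xi_1),0)$ for $\xi_1\ge2$.

Let $\Omega=\{x:\|F_0(x)\|\le e^{\phi/2}u(4)+1\}$, and let $B$ be a closed disc containing all points within distance $1$ of Ω. The set

$$\Gamma=\{x\in B:\ |\partial_1V_0(x)|\le1/16\}$$

does not meet the half-axis $[2,\infty)\times\{0\}$.

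The next lemma modifies the problem in response to the run, in the spirit of the resisting oracles of Nemirovski and Yudin [10].

**Lemma 3.** *Fix $\eta>0$, $a$ and $\{\phi_k\}$. There is a constant $C_0$ such that every sufficiently small $\kappa>0$ admits a number $A$, independent of $\sigma,\zeta_1,\zeta_2$, with the following property.*

*Suppose that at some iteration the iterate lies in $[2,4]\times\{0\}$, and the direction is parallel to this segment and has length at least $A\sigma$. Then there are $b:\mathbb R^2\to\mathbb R^2$ and $E:\mathbb R^4\to\mathbb R$ such that:*

(i) *$\|b\|_{C^2}\le C_0\kappa$ and $\|E\|_{C^3}\le C_0\kappa$, and both $b(x)$ and $E(w,x)$ vanish for $x\notin\Gamma$.*

(ii) *The exact version for $F=\sigma(F_0+b)$, continued from this state with $\eta_k=\eta$, satisfies $\inf_k\|F(x_k)\|>0$.*

(iii) *The map $G=\sigma\nabla\big(w^TF_0(x)+E(w,x)\big)$ satisfies $G(0,x)=(F(x),0)$, and Algorithm 1 for $G$ reproduces this run in the subspace $w=0$.*

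**Proof.** Renumber the iterations so that the given state is $(x_0,h_0)$. The letter $C$ denotes constants depending only on $F_0$, $a$ and φ.

*Preliminaries.* There are $P\ge1$ and $\rho>0$ such that the following hold for every $b$ of sufficiently small $C^2$ norm.

- The gradient of $\frac12\|F_0+b\|^2$ is bounded by $P$ and is $P$-Lipschitz on $B$.
- We have $\|F_0+b\|\ge\rho$ at all points at distance at least $d^*/2$ from $x^*$.
- Every trial point outside Ω is rejected, because accepted points satisfy $\|F_0+b\|\le e^{\phi/2}u(4)$.

Take $\kappa\le1/4$, and set

$$\lambda_0=\kappa,\qquad\lambda_{k+1}=\kappa2^{-k}\lambda_k,\qquad d_k=\frac{(1-a)\lambda_k}{8P}.$$

We construct smooth maps $F_k=F_0+b_0+\dots+b_{k-1}$ and write $V_k=\frac12\|F_k\|^2$. Let $Z_k$ consist of $x_0$ and those trial points of iterations $0,\dots,k-1$ that lie in Ω. In particular, $x_k\in Z_k$. Put

$$e_k=\frac{h_k}{\|h_k\|},\qquad H_k=\frac{\|h_k\|}{\sigma^2},\qquad\Theta_k=\frac{\eta H_k\lambda_{k+1}}{P^2}.$$

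Since $H_0\ge A/\sigma$, a large $A$ ensures $H_0\ge P$ and $\Theta_0\ge\max\{8/\kappa,\eta\}$. We maintain the induction hypotheses

$$|e_k^T\nabla V_k(z)|\ge\lambda_k\qquad(z\in Z_k), \tag{15}$$

$$\Theta_{j+1}\ge2\Theta_j,\qquad H_{j+1}\ge2H_j,\qquad\min_\pm\|e_{j+1}\pm e_j\|\le\frac{2P}{H_{j+1}}\qquad(j<k). \tag{16}$$

They hold for $k=0$.

By (16), the changes of direction, up to sign, sum to at most $2P/H_0$. Consecutive search lines $\ell_j=x_j+\mathbb Re_j$ meet at $x_{j+1}\in B$. Their distances from $x^*$ therefore differ by at most $\operatorname{diam}(B)\min_\pm\|e_{j+1}\pm e_j\|$. For large $A$, it follows that

$$\operatorname{dist}(x^*,\ell_k)\ge d^*/2,\qquad\min_\pm\|e_k\pm(1,0)\|\le\kappa. \tag{17}$$

*The perturbation at stage $k$.* Perform the $k$th line search for $\sigma F_k$. Call a trial point $z\in\Omega$ *bad* if $|e_k^T\nabla V_k(z)|<2\lambda_{k+1}$. By (15), a bad point is at distance at least $\lambda_k/(2P)$ from $Z_k$, and hence from $x_k$. The trial steps form a geometric sequence, so it is also at distance at least $4d_k$ from every other trial point of this iteration.

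Fix a smooth cutoff χ that equals $1$ on the unit disc and is supported in the open disc of radius $2$. Define

$$b_k(x)=4\lambda_{k+1}\sum_{z\text{ bad}}\chi\Big(\frac{x-z}{d_k}\Big)\,e_k^T(x-z)\,\frac{F_k(z)}{\|F_k(z)\|^2}.$$

The summands have disjoint supports, and $\|F_k(z)\|\ge\rho$ by (17). Thus

$$\|D^ib_k\|_\infty\le C\lambda_{k+1}d_k^{\,1-i}\quad(0\le i\le3),\qquad \lambda_{k+1}/d_k\le C\kappa2^{-k}. \tag{18}$$

The $C^2$ norms of the $b_k$ therefore sum to at most $C\kappa$, so the preliminaries remain valid. By (17) and the definition of a bad point, $|\partial_1V_0|\le C\kappa$ on the support of $b_k$. This support lies in Γ when κ is small.

The map $b_k$ vanishes near $Z_k$ and at every current trial point. Hence it changes neither the earlier iterations nor the outcome of the current line search. At each bad point it adds $4\lambda_{k+1}e_k$ to $\nabla V_k$, and at the other points of $Z_{k+1}$ it leaves the gradient unchanged. Consequently,

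$$|e_k^T\nabla V_{k+1}(z)|\ge2\lambda_{k+1}\qquad(z\in Z_{k+1}). \tag{19}$$

*Closing the induction.* Using (19) at $z=x_{k+1}$ in (3), we obtain

$$|\beta_k|\ge\frac{2\eta H_k\lambda_{k+1}-2P^2}{P^2}\ge\Theta_k.$$

Therefore

$$H_{k+1}\ge\Theta_kH_k-P\ge\tfrac12\Theta_kH_k\ge2H_k,\qquad \Theta_{k+1}\ge\kappa2^{-k-2}\Theta_k^2\ge2\Theta_k.$$

The bound $\|h_{k+1}-\beta_kh_k\|\le\sigma^2P$ gives the last inequality in (16). Replacing $e_k$ by $e_{k+1}$ in (19) loses at most

$$\frac{2P^2}{H_{k+1}}\le\frac{\eta\lambda_{k+1}}{\Theta_k}\le\lambda_{k+1}.$$

This proves (15) for $k+1$.

The series $b=\sum_kb_k$ converges in $C^2$, and the run for $\sigma(F_0+b)$ is the one just constructed. By (17), $\|F(x_k)\|\ge\sigma\rho$, which proves (ii).

*The symmetric system.* Put

$$E(w,x)=\sum_k\chi(w/d_k)\,w^Tb_k(x).$$

By (18), the derivatives of order $i\le3$ of the $k$th term are bounded by $C\lambda_{k+1}d_k^{2-i}$. This completes (i). Termwise differentiation gives $G(0,x)=(F(x),0)$.

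For $j\ge1$, formula (5) evaluates $G$ at $(w,x_j)$ with $w=t_{j-1}F(x_j)$. Only the terms with $k<j$ contribute there. We have $t_{j-1}\le\operatorname{diam}(B)/(\sigma^2H_{j-1})$ and $H_{j-1}\lambda_j\ge H_0\lambda_1\ge A\kappa^2/\sigma$. Hence, for large $A$,

$$\|w\|\le\frac{C}{\sigma H_{j-1}}\le\frac{C\lambda_j}{A\kappa^2}<d_{j-1}.$$

All the contributing cutoffs thus equal $1$ near $w$. The quotient is then exact, as in (11). It is also exact at $x_0\notin\Gamma$. This proves (iii). □

**Theorem 3.**

(a) *Let $\eta\ge1/4$, with any line search parameters. Then η is not safe, already for $n=4$.*

(b) *Let $\eta,L>0$ satisfy $\eta+L>1/4$, and fix $a$ and $\{\phi_k\}$. For all sufficiently small $\zeta_1,\zeta_2$, there are a starting point and a proper $C^2$ map $F:\mathbb R^2\to\mathbb R^2$ for which the exact version with $\eta_k=\eta$ has $\inf_k\|F(x_k)\|>0$. The Jacobian of $F$ is everywhere nonsingular, and $\nabla g$ is $L$-Lipschitz on $\mathbb R^2$.*

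**Proof.** Fix a small κ, and take $A$ from Lemma 3.

(a) Run the exact version for $\sigma F_0$ from $(5,0)$. A trial step with $\zeta_2\|th_k\|^2>e^\phi g_0$ is rejected whatever the function value at the trial point. Thus only steps of length at most $c\sigma$ matter, where $c$ is independent of σ.

On the half-axis $[2,\infty)\times\{0\}$, formula (9) applies. If $\alpha_k>0$, the iterate moves left and $p_{k+1}\ge p_k$. Since $1+\eta\alpha^2\ge\alpha$, we obtain

$$\alpha_{k+1}\ge\alpha_k\,p_{k+1}/p_k.$$

If the iterates never reach $\xi_1\le4$, the run already fails, and we take $b=0$ and $E=0$. Otherwise $\alpha_k\ge8$ at the first iterate with $\xi_1\le4$. From there, as long as $\xi_1\ge2$,

$$\alpha_{k+1}\ge1+\alpha_k^2/4\ge2\alpha_k.$$

The next $\lceil\log_2(A/\sigma)\rceil$ steps have total length $O(\sigma\log(1/\sigma))$. For small σ they end in $[2,4]\times\{0\}$, with $\|h_k\|=\alpha_k\sigma^2\ge A\sigma$. Now apply Lemma 3. Its perturbation vanishes near the half-axis, so the preceding iterations are unaffected.

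The map $G/\sigma$ is within $O(\kappa)$, in the $C^2$ norm, of $\nabla(w^TF_0(x))$. The latter is proper and has a nonsingular Jacobian. For small fixed κ, Assumption 1 therefore holds with $L=O(\sigma^2)$ and $\delta=O(\sigma)$. Since σ can be arbitrarily small, η is not safe.

(b) For $\eta\ge1/4$, use the planar map from (a) with small σ. Now let $\eta<1/4$. Fix σ so small that $\frac12\sigma^2\|F_0+b\|^2$ has an $L$-Lipschitz gradient for every $b$ allowed by Lemma 3(i).

Choose $L'<L$ with $\eta+L'>1/4$. The sequence

$$\bar\alpha_0=1,\qquad\bar\alpha_{k+1}=1+(\eta+L')\bar\alpha_k^2$$

tends to infinity. For a large $m$, put $\pi_m=\sigma^2/8$ and $X_{m+1}=3$, and define backwards

$$\pi_k=\frac{\pi_{k+1}}{1+L'\bar\alpha_k}\quad(k<m),\qquad X_k=X_{k+1}+\bar\alpha_k\pi_k\quad(k\le m).$$

Take $m$ so large that $\bar\alpha_m\ge A/\sigma$ and $B\subset\{\xi_1<X_m\}$.

The points $(X_k,\pi_k)$, $0\le k\le m$, lie on a line of slope $-L'$. Since $L'<L$, we can redefine $\sigma^2\psi$ on $[X_m,\infty)$ so that it takes the value $\pi_k$ at $X_k$ and remains smooth, positive, $L$-Lipschitz and eventually constant. Redefine $u$ accordingly by $uu'=\psi$. The map stays proper, with nonsingular Jacobian. In the modified region the Hessian of $g$ is $\operatorname{diag}(\sigma^2\psi',\sigma^2)$, so $\nabla g$ stays $L$-Lipschitz.

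Start at $(X_0,0)$. By (9), unit steps give $x_k=(X_k,0)$ and $\alpha_k=\bar\alpha_k$ for $k\le m$. They then give $x_{m+1}=(3,0)$ with $\alpha_{m+1}\ge\bar\alpha_m\ge A/\sigma$. Each of these finitely many steps strictly decreases $g$, so all are accepted when $\zeta_1,\zeta_2$ are small.

Lemma 3 now completes the proof. The change in $u$ does not affect its conclusion, because later trial points with $\xi_1\ge X_m$ are rejected both before and after that change. □

**Corollary 2.**

(a) *For any line search parameters, a constant η is safe if and only if $-2<\eta<1/4$.*

(b) *Let $\eta,L>0$. Consider proper $C^1$ maps $F$ with nonsingular Jacobian and $L$-Lipschitz $\nabla g$. The exact version with $\eta_k=\eta$ converges to a root for all such maps, all starting points and all line search parameters if and only if $\eta+L\le1/4$.*

**Proof.** Part (a) combines Corollary 1 with Theorems 2(a) and 3(a). In (b), necessity is Theorem 3(b). For sufficiency, compactness of Ψ gives (12) with $\delta=0$, and (13) holds with $R=2$. □

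### 4.3. The Second Optimal Choice

**Problem 3.** $G(w,x)=\sigma\big(\operatorname{arsinh}x,\ w/\sqrt{1+x^2}\big)$, started at $(0,x_0)$ with $x_0\ge3$.

This system is analytic and has bounded level sets. Its Jacobian is symmetric and nonsingular, and its only root is the origin. It satisfies the assumptions of [4].

**Theorem 4.** *On Problem 3, for every $\sigma\in(0,1]$ and any line search parameters, Algorithm 1 with $\eta_k=\eta_k^{2*}$ converges to a point where $\nabla g\ne0$.*

**Proof.** By (11), the run is the exact version for $g(x)=\frac12\sigma^2\operatorname{arsinh}^2x$, whatever difference parameter is used. For $x\ge2$ we have $0<g'(x)<1$ and

$$g''(x)=\frac{\sigma^2}{1+x^2}\Big(1-\frac{x\operatorname{arsinh}x}{\sqrt{1+x^2}}\Big)<0.$$

In particular, $2<x_1<x_0$.

Suppose that $x_k$ and $x_{k+1}$ are distinct and exceed $2$. Then $y_kh_k<0$, so $\alpha_ky_k/p_k>0$. By (9), the choice $\eta_k=1$ would give $\alpha_{k+1}>0$. Perry's parameter gives $h_{k+1}=-p_{k+1}s_k/y_k$, that is, $\alpha_{k+1}=s_k/y_k<0$. The right side of (9) increases with $\eta_k$, so $\eta_k^P<1$.

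The truncation in (4) is therefore inactive, and $h_{k+1}>0$. By induction, $x_1<x_2<\cdots$. The sequence lies in the bounded set Ψ, so it converges to a limit greater than $2$, where $g'>0$. □

### 4.4. Removing the Line Search

The safe constants form an interval because (6) suppresses uphill steps. Without it, the periodic windows of the quadratic map affect convergence.

**Theorem 5.** *Consider the exact version with $t_k=1$ and $\eta_k=\eta$. Suppose that $\nabla g$ is $L$-Lipschitz and $\|\nabla g\|^2\ge2\mu^2g$ on the whole space, with $\mu>0$, and that $g_0>0$. Every interval $(-2,-2+d)$ contains nonempty open intervals $\mathcal I^+$ and $\mathcal I^-$ such that, for sufficiently small $L$, we have $g_k\to0$ when $\eta\in\mathcal I^+$ and $g_k\to\infty$ when $\eta\in\mathcal I^-$.*

**Proof.** Let η range over a compact subset of some $\mathcal I_R$, and let $L$ be small. The first part of the proof of Theorem 1 gives $r_k\le R$ and $\nu_k\le LR$. Hence, uniformly in $k$,

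$$\alpha_{k+1}=1+\eta\alpha_k^2+O(L),\qquad\|p_{k+1}\|=(1+O(L))\|p_k\|,$$

$$g_{k+1}-g_k=-(\alpha_k+O(L))\|p_k\|^2.$$

Suppose that the orbit of $1$ under $\alpha\mapsto1+\eta^\circ\alpha^2$ is a cycle through $0$, with period $T$ and sum $S\ne0$. The $T$th iterate of this map has derivative zero at $1$. For η near $\eta^\circ$ and small $L$, the sequence $\alpha_k$ therefore stays arbitrarily close to the cycle. Thus

$$g_{(j+1)T}-g_{jT}=-S_j\|p_{jT}\|^2,\qquad|S_j-S|\le|S|/2.$$

Since $\|p_k\|^2\ge2\mu^2g_k$, we get $g_k\to0$ if $S>0$ and $g_k\to\infty$ if $S<0$.

It remains to find cycles of both signs. Assume $d\le0.1$, and use the variable $z=\eta\alpha$. The inverse branches of $z\mapsto z^2+\eta$ are $q_\pm(z)=\pm\sqrt{z-\eta}$. For $\eta\in[-2,-2+d]$, the branch $q_-$ maps $[-\sqrt2,0]$ into $[-\sqrt2,-0.6]$, and $q_+$ maps $[-\sqrt2,2)$ into $(0.6,2)$. The composition $z^*(\eta)=q_+^{\,i}q_-^{\,m}(0)$ is continuous in η.

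At $\eta=-2$ we have $z^*<2=\eta^2+\eta$. At $\eta=-2+d$ we have $z^*\ge q_+^{\,i}(-\sqrt2)$. As $i\to\infty$, this lower bound tends to the fixed point $\bar z=(1+\sqrt{1-4\eta})/2$. Since $\bar z>|\eta|$, we have $\bar z=\bar z^2+\eta>\eta^2+\eta$.

For large $i$ and every $m$, the intermediate value theorem therefore gives $\eta^\circ\in(-2,-2+d)$ with $z^*(\eta^\circ)=(\eta^\circ)^2+\eta^\circ$. The resulting cycle consists of $\eta^\circ$, then $i$ points in $(0.6,2)$, then $m$ points in $[-\sqrt2,-0.6]$, and finally $0$. Its sum is positive for $m=0$ and $i\ge4$, and negative for $m=4i$. Dividing this sum by $\eta^\circ$ gives $S$, so both signs occur. □

## 5. Conclusions

On uniformly nonsingular symmetric systems with small smoothness constants, a constant parameter in the extended PRP method guarantees convergence exactly when $-2<\eta<1/4$. For exact gradients and $\eta>0$, the sharp condition over all line search parameters is $\eta+L\le1/4$. No positive constant therefore shares the unrestricted convergence of PRP, which gives a theoretical reason for adaptive choices.

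The truncation $\min\{1,\cdot\}$ in the second choice of [4] does not ensure convergence. Truncating any adaptive rule to a compact subinterval of $(-3/4,1/4)$ does, at an R-linear rate, once a system satisfying Assumption 1 is scaled down sufficiently. The equality case in Theorem 2(b) and the exact admissible range of $L$ for negative η are not settled here.

## References

1. Li, D.; Fukushima, M. A globally and superlinearly convergent Gauss–Newton-based BFGS method for symmetric nonlinear equations. *SIAM J. Numer. Anal.* **1999**, *37*, 152–172.
2. Dai, Y.H.; Liao, L.Z. New conjugacy conditions and related nonlinear conjugate gradient methods. *Appl. Math. Optim.* **2001**, *43*, 87–101.
3. Babaie-Kafaki, S.; Ghanbari, R. A descent extension of the Polak–Ribière–Polyak conjugate gradient method. *Comput. Math. Appl.* **2014**, *68*, 2005–2011.
4. Sabi'u, J.; Muangchoo, K.; Shah, A.; Abubakar, A.B.; Jolaoso, L.O. A modified PRP-CG type derivative-free algorithm with optimal choices for solving large-scale nonlinear symmetric equations. *Symmetry* **2021**, *13*, 234.
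5. Perry, A. A modified conjugate gradient algorithm. *Oper. Res.* **1978**, *26*, 1073–1078.
6. Zhou, W. A short note on the global convergence of the unmodified PRP method. *Optim. Lett.* **2013**, *7*, 1367–1372.
7. Zhou, W.; Shen, D. An inexact PRP conjugate gradient method for symmetric nonlinear equations. *Numer. Funct. Anal. Optim.* **2014**, *35*, 370–388.
8. Dai, Y.H. Convergence of conjugate gradient methods with constant stepsizes. *Optim. Methods Softw.* **2011**, *26*, 895–909.
9. Carleson, L.; Gamelin, T.W. *Complex Dynamics*; Springer: New York, NY, USA, 1993.
10. Nemirovski, A.S.; Yudin, D.B. *Problem Complexity and Method Efficiency in Optimization*; Wiley: New York, NY, USA, 1983.
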